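\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm,a4wide}
\renewcommand{\P}{{\mathbb{P}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On small balls for Rademacher sums with a given covariance:
a sharp Laplace transform inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X=\sum_{i=1}^n\epsilon_iv_i$, where the $\epsilon_i$ are independent
Rademacher random variables and $v_i\in\R^d$, and let
$\lambda_1,\dots,\lambda_d$ be the eigenvalues of the covariance matrix of $X$.
We prove that for every $x\in\R^d$
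$$\E\,e^{-|X-x|^2/2}\le\prod_{j=1}^d
\max\Big\{\frac1{\sqrt{1+\lambda_j}},\ \frac{1+e^{-\lambda_j}}2\Big\}.$$
When $n$ is unrestricted, the bound is best possible for every covariance matrix.
It is approached in the uniform case, where the coordinates of $X$ along the
principal axes are independent sums with equal weights.

It follows that the largest probability which a sum with a given covariance can
assign to a Euclidean ball of a given radius lies between
$e^{-K-15\sqrt{K+1}}$ and $e^{-K}$, for an explicit $K$. In particular we find the
optimal exponent for the proportion of vertices of the cube $\{-1,1\}^n$ within
distance $a\sqrt d$ of an affine subspace of codimension $d$, for each
$0\le a<1$. It coincides with the Gaussian exponent exactly when
$a^2\ge0.302\ldots$
\end{abstract}

\section{Introduction and result}

Let $\epsilon_1,\epsilon_2,\dots$ be independent random variables taking the
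values $\pm1$ with probability $1/2$, and put $S_n=\epsilon_1+\dots+\epsilon_n$.
Tomaszewski asked whether a weighted sum $\sum a_i\epsilon_i$ always falls within
one standard deviation of zero with probability at least $1/2$. Van Zuijlen
\cite{Z} answered this in the uniform case of equal weights. He also gave upper
bounds for these probabilities and pointed to the same questions for $a$ standard
deviations; see also \cite{HZ}. Keller and Klein \cite{KK} proved the conjecture
for all weights, so that $S_2$ is a worst case. Upper bounds for arbitrary weights
were obtained in \cite{DK,HP}. Equal weights are not extremal at every threshold
\cite{P15}, and so one would like to know which concentration problems do reduce
to the uniform case. We give such a reduction in every dimension.

By a \emph{Rademacher sum} in $\R^d$ with covariance $\Gamma$ we mean
$$X=\sum_{i=1}^n\epsilon_iv_i,\qquad\text{where } v_i\in\R^d,\quad
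\sum_{i=1}^nv_iv_i^T=\Gamma .$$
The number $n$ of terms is arbitrary, and $|\cdot|$ is the Euclidean norm. Let
$\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Gamma$ and let $\|\Gamma\|$ be
the largest of them. We call $X$ \emph{uniform} if, in an orthonormal basis of
eigenvectors of $\Gamma$,
\begin{equation}\label{unif}
X=\Big(\sqrt{\lambda_1/n_1}\,S^{(1)}_{n_1},\dots,
\sqrt{\lambda_d/n_d}\,S^{(d)}_{n_d}\Big)
\end{equation}
with independent simple random walks $S^{(j)}$. The following is known about the
mass that a Rademacher sum gives to a ball.
\begin{itemize}
\item[i)] The complement of a large ball is governed by the Gaussian vector $G$
with covariance $\Gamma$, which is the limit of (\ref{unif}) as all
$n_j\to\infty$. Extending work of Eaton and Efron \cite{EE}, Pinelis \cite{P94}
proved that $\E f(|X|)\le\E f(|G|)$ for even $f$ with convex second derivative.
This includes $f(t)=e^{t^2/2}$, but not $f(t)=e^{-t^2/2}$.
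\item[ii)] For radius zero, Odlyzko's lemma \cite{O} gives
$\P\{X=x\}\le2^{-\rank\Gamma}$. Equality holds for $x=0$ when all $n_j=2$ in
(\ref{unif}).
\item[iii)] For the radii in between there are exponential bounds with non-sharp
constants, such as
\begin{equation}\label{RV}
\P\big\{|X-x|<\tfrac12\sqrt{\tr\Gamma}\big\}\le2\exp(-c\,\tr\Gamma/\|\Gamma\|);
\end{equation}
see Lata{\l}a, Mankiewicz, Oleszkiewicz and Tomczak-Jaegermann \cite{LMOT} and
Rudelson and Vershynin \cite{RV}. The case $\Gamma=I_d$ concerns the distance of a
random sign vector from a subspace, a basic quantity in the theory of random
matrices \cite{TV}.
\end{itemize}

We show that, for the Laplace transform, the two extremal cases in i) and ii)
account for the whole range. For $s\ge0$ put
$$g(s)=\frac1{\sqrt{1+s}},\qquad b(s)=\frac{1+e^{-s}}2,\qquad
m(s)=\max\{g(s),b(s)\}.$$
These functions are decreasing and log-convex, and equal to $1$ at $s=0$. The
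derivative of $\log(b/g)$ has the sign of $e^s-1-2s$, and $b/g\to\infty$. Hence
there is a unique $s_*>0$ with $b(s_*)=g(s_*)$, and $m=g$ on $[0,s_*]$, while
$m=b>g$ on $(s_*,\infty)$. Evaluating $b$ and $g$ at two points gives
$2.3<s_*<2.32$; numerically $s_*\approx2.3106$.

\begin{thm}\label{main}
Let $X$ be a Rademacher sum in $\R^d$ whose covariance $\Gamma$ has eigenvalues
$\lambda_1,\dots,\lambda_d$. Then for every $x\in\R^d$
\begin{equation}\label{laplace}
\E\,e^{-|X-x|^2/2}\le\prod_{j=1}^dm(\lambda_j).
\end{equation}
For every $\Gamma$, the right side is the supremum of $\E\,e^{-|X|^2/2}$ over the
uniform sums with covariance $\Gamma$.
\end{thm}

In particular, $\E\,e^{-|X|^2/2}\le\E\,e^{-|G|^2/2}$ holds for all Rademacher sums
with covariance $\Gamma$ if and only if $\|\Gamma\|\le s_*$. For probabilities we
obtain the following.

\begin{thm}\label{ball}
Let $\Gamma\ne0$ be a covariance matrix with eigenvalues
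$\lambda_1,\dots,\lambda_d$, let $u\ge0$, and put
$$K=\sup_{s\ge0}\Big\{-\sum_{j=1}^d\log m(s\lambda_j)-\frac{su}2\Big\}.$$
Every Rademacher sum $X$ with covariance $\Gamma$ satisfies
$$\P\{|X-x|^2\le u\}\le e^{-K}\qquad\text{for all }x\in\R^d,$$
and there is a uniform sum $X$ with covariance $\Gamma$ for which
$$\P\{|X|^2\le u\}\ge e^{-K-15\sqrt{K+1}}.$$
\end{thm}

To make this explicit, let
$$I(\rho)=\sup_{s\ge0}\Big\{-\log m(s)-\frac{s\rho}2\Big\},\qquad
\rho_1=\frac2{1+e^{s_*}}\approx0.1805,\qquad
\rho_2=\frac1{1+s_*}\approx0.3021 .$$
Differentiation gives
\begin{equation}\label{rate}
I(\rho)=\begin{cases}
\frac12\big(\rho\log\rho+(2-\rho)\log(2-\rho)\big),&\text{for }0\le\rho\le\rho_1,\\[2pt]
\frac12\big(\log(1+s_*)-s_*\rho\big),&\text{for }\rho_1\le\rho\le\rho_2,\\[2pt]
\frac12(\rho-1-\log\rho),&\text{for }\rho_2\le\rho\le1,
\end{cases}
\end{equation}
and $I(\rho)=0$ for $\rho\ge1$.

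\begin{cor}\label{cor}
Let $0\le a<1$. For every Rademacher sum with covariance $\Gamma\ne0$ and every
$x$,
\begin{equation}\label{stable}
\P\big\{|X-x|\le a\sqrt{\tr\Gamma}\big\}\le\exp\big(-I(a^2)\tr\Gamma/\|\Gamma\|\big).
\end{equation}
In particular, at most $2^ne^{-dI(a^2)}$ points of $\{-1,1\}^n$ lie within distance
$a\sqrt d$ of an affine subspace of $\R^n$ of codimension $d$. In neither statement
can $I(a^2)$ be replaced by a larger number independent of $n$ and $d$, even if
the bound is multiplied by a constant.
\end{cor}

\begin{rem}
The three lines of (\ref{rate}) correspond to three kinds of uniform sums with
$\Gamma=I_d$. In the first all $n_j$ equal $2$, and in the third all $n_j$ are
large. In the second, both choices occur on a positive proportion of the axes. The
best constant in (\ref{RV}) comes from this mixed case: it is
$I(1/4)\approx0.3097$. The third line is the large deviation rate of the
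chi-square distribution. For $\rho<\rho_2$ that rate is strictly larger than
$I(\rho)$, so a Rademacher sum can then put exponentially more mass in the ball
than the Gaussian vector does.
\end{rem}

\begin{rem}
Theorem \ref{ball} determines the logarithm of the extremal probability up to a
factor $1+O(K^{-1/2})$ as $K\to\infty$, uniformly in $d$, $\Gamma$ and $u$. It does
not determine the probability itself, and it does not contain the one-dimensional
results of \cite{KK,DK,HP}. Inequality (\ref{laplace}) extends to series in a
Hilbert space with $\sum|v_i|^2<\infty$, because the eigenvalues of the covariances
of the partial sums increase to those of the limit.
\end{rem}

The competition between $S_2$ and the Gaussian law is familiar from the sharp
Khintchine inequalities of Szarek \cite{Sz} and Haagerup \cite{H}. The outline of
our proof is that of Ball's theorem on sections of the cube \cite{B}. One uses the
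Fourier transform and the Brascamp--Lieb inequality when the diagonal of a certain
projection is at most $1/2$, and induction otherwise. See \cite{LPP} for its
application to bounded densities, and \cite{TT} for recent proofs of the theorems
of Szarek and Ball. Both halves need a further idea here. In the first, unequal
eigenvalues lead to an iterated Brascamp--Lieb inequality, which we control by a
maximum principle for Burgers' equation. In the second, we run the induction on a
dual statement about entropy, where it reduces to the interlacing of eigenvalues.

\section{Proof of the Theorems}

Throughout, $N$ is a standard normal random variable and $e_1,\dots,e_n$ is the
standard basis of $\R^n$. For a symmetric matrix $A$, we write $\tr f(A)$ and
$\det f(A)$ for the sum and the product of the values of $f$ at the eigenvalues of
$A$. The three lemmas of this section are proved in Section 3.

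\subsection*{Projections with a small diagonal}

The only numerical work is in the first lemma, which is used to prove the second.

\begin{lem}\label{lem1}
For every real $q\ge2$,
$$\E\,\big|\cos\big(\sqrt{s_*/q}\,N\big)\big|^q\le b(s_*).$$
\end{lem}

\begin{lem}\label{lem2}
Let $0=t_0<t_1<\dots<t_k$ with $t_1\ge s_*$, and let $p_1,\dots,p_k\in(0,1/2]$. Put
$f_0(y)=|\cos y|$ and
\begin{equation}\label{rec}
f_l(y)=\Big(\E\,f_{l-1}\big(y+\sqrt{p_l(t_l-t_{l-1})}\,N\big)^{1/p_l}\Big)^{p_l},
\qquad l=1,\dots,k.
\end{equation}
Then
$$f_k(0)\le\prod_{l=1}^k\big(b(t_l)/b(t_{l-1})\big)^{p_l}.$$
\end{lem}

We also need the geometric Brascamp--Lieb inequality \cite{B}: if $w_i$ are unit
vectors in a Euclidean space, $p_i>0$ and $\sum p_iw_iw_i^T$ is the identity, then
$$\int\prod_iF_i(\langle z,w_i\rangle)^{p_i}\,dz\le\prod_i\Big(\int_\R F_i\Big)^{p_i}$$
for all integrable $F_i\ge0$. Let $\Pi$ be an orthogonal projection in $\R^n$ with
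diagonal entries $p_i$, and let $Z$ be a centered Gaussian vector with covariance
$t\Pi$. For bounded measurable $h_i\ge0$ it follows that
\begin{equation}\label{BL}
\E\prod_{i=1}^nh_i(Z_i)\le\prod_{i=1}^n\Big(\E\,h_i(\sqrt{tp_i}\,N)^{1/p_i}\Big)^{p_i},
\end{equation}
where a factor with $p_i=0$ means $h_i(0)$. Indeed, work in the range of $\Pi$, take
$w_i=\Pi e_i/\sqrt{p_i}$, and let $F_i(y)$ be $h_i(\sqrt{tp_i}\,y)^{1/p_i}$ times
the standard normal density.

Now let $A$ be a positive semidefinite $n\times n$ matrix such that
\begin{itemize}
\item[(a)] every nonzero eigenvalue of $A$ is at least $s_*$;
\item[(b)] every diagonal entry of the orthogonal projection onto the range of $A$
is at most $1/2$.
\end{itemize}
Write $\epsilon=(\epsilon_1,\dots,\epsilon_n)$. We claim that for every $\mu\in\R^n$
\begin{equation}\label{small}
\E\exp\big(-\tfrac12\langle A(\epsilon-\mu),\epsilon-\mu\rangle\big)\le\det b(A).
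\end{equation}
If $Z$ is centered Gaussian with covariance $A$ and independent of $\epsilon$, the
left side equals $\E\,e^{\mathrm i\langle Z,\epsilon-\mu\rangle}$. It is therefore
at most $\E\prod_i|\cos Z_i|$.

Let $t_1<\dots<t_k$ be the distinct positive eigenvalues of $A$, let $t_0=0$, and
let $\Pi_l$ be the projection onto the sum of the eigenspaces with eigenvalue at
least $t_l$. Then $A=\sum_l(t_l-t_{l-1})\Pi_l$. So we may write
$Z=Z^{(1)}+\dots+Z^{(k)}$, with independent Gaussian vectors $Z^{(l)}$ of covariance
$(t_l-t_{l-1})\Pi_l$. Put $p_{il}=(\Pi_l)_{ii}$, so that
$1/2\ge p_{i1}\ge\dots\ge p_{ik}\ge0$.

Apply (\ref{BL}) to $Z^{(1)}$, conditionally on the other summands, then to
$Z^{(2)}$, and so on. This gives
$$\E\prod_i|\cos Z_i|\le\prod_if_{i,k}(0),$$
where $f_{i,l}$ is defined by (\ref{rec}) with $p_l=p_{il}$, and
$f_{i,l}=f_{i,l-1}$ once $p_{il}=0$. For each $i$ apply Lemma \ref{lem2} to the
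steps with $p_{il}>0$. Since $\sum_ip_{il}=\rank\Pi_l$, the last product is at most
$$\prod_{l=1}^k\big(b(t_l)/b(t_{l-1})\big)^{\rank\Pi_l}=\det b(A).$$
This proves (\ref{small}).

\subsection*{An inequality for the entropy}

For a probability measure $\nu$ on $\{-1,1\}^n$ let
$D(\nu)=\sum_z\nu(z)\log(2^n\nu(z))$ be its relative entropy with respect to the
uniform measure. Recall the Gibbs variational principle,
\begin{equation}\label{gibbs}
-\log\E\,e^{-F(\epsilon)}=\min_\nu\big\{D(\nu)+\E_\nu F\big\}.
\end{equation}
A single sign with mean $y$ has relative entropy
\begin{equation}\label{phi}
\varphi(y)=\tfrac12\big((1+y)\log(1+y)+(1-y)\log(1-y)\big)
=\sum_{k\ge1}\frac{y^{2k}}{2k(2k-1)}.
\end{equation}
For $c\ge0$ put
\begin{equation}\label{J}
J(c)=\sup_{s\ge s_*}\Big\{-\log b(s)-\frac{sc}2\Big\},\qquad J_+=\max\{J,0\}.
\end{equation}
For $c>0$ the supremum is attained at
$$\sigma(c)=\begin{cases}\log\big((2-c)/c\big),&\text{for }0<c\le\rho_1,\\
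s_*,&\text{for }c\ge\rho_1.\end{cases}$$
The function $J$ is continuous, convex and decreasing, and $J'(c)=-\sigma(c)/2$ for
$c>0$. For $0\le c\le1$ the supremum in (\ref{J}), taken over all $s\ge0$, equals
$\varphi(1-c)$. Hence
\begin{equation}\label{Jphi}
J(c)\le\varphi(1-c)\qquad\text{for }0\le c\le1,
\end{equation}
and in particular $J(c)>0$ implies $c<1$.

\begin{lem}\label{lem3}
Let $C$ be a positive definite $n\times n$ matrix with $C_{nn}\le1$. Let $C'$ be
obtained by deleting its last row and column, and put $\delta=1/(C^{-1})_{nn}$. Let
$\Pi$ be the orthogonal projection onto the sum of those eigenspaces of $C$ whose
eigenvalues $c$ satisfy $J(c)>0$. If $\Pi_{nn}>1/2$, then $\delta\le1$ and
$$\tr J_+(C)\le\tr J_+(C')+\varphi\big(\sqrt{1-\delta}\big).$$
\end{lem}

We now show that every probability measure $\nu$ on $\{-1,1\}^n$ with covariance
matrix $C$ satisfies
\begin{equation}\label{entropy}
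D(\nu)\ge\tr J_+(C).
\end{equation}
We use induction on $n$, both sides being zero for $n=0$. By continuity we may
assume that $\nu$ charges every point, so that $C$ is positive definite. Its
diagonal entries are at most $1$. Let $\Pi$ be as in Lemma \ref{lem3}.

Suppose first that $\Pi_{ii}\le1/2$ for all $i$. The matrix $A=\sigma(C)\Pi$ then
satisfies (a) and (b). Let $\mu$ be the mean of $\nu$ and take
$F(z)=\frac12\langle A(z-\mu),z-\mu\rangle$ in (\ref{gibbs}). By (\ref{small}),
$$D(\nu)\ge-\log\det b(A)-\tfrac12\tr(AC)=\tr J_+(C).$$

Otherwise we may assume that $\Pi_{nn}>1/2$. Let $(\eta_1,\dots,\eta_n)$ have law
$\nu$, let $\nu'$ be the law of its first $n-1$ coordinates, and put
$M=\E(\eta_n\mid\eta_1,\dots,\eta_{n-1})$. The chain rule for entropy gives
$$D(\nu)=D(\nu')+\E\,\varphi(M).$$
The best affine predictor of $\eta_n$ from the other coordinates has mean square
error $\delta=1/(C^{-1})_{nn}$. The conditional expectation does at least as well,
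so
$$1-\E M^2=\E(\eta_n-M)^2\le\delta.$$
By (\ref{phi}), $\varphi(y)$ is a convex increasing function of $y^2$. Jensen's
inequality thus gives $\E\,\varphi(M)\ge\varphi(\sqrt{1-\delta})$. Since $\nu'$ has
covariance matrix $C'$, the induction hypothesis and Lemma \ref{lem3} yield
(\ref{entropy}).

\subsection*{Proof of Theorem \ref{main}}

We may assume that $\Gamma$ is diagonal. Coordinates with $\lambda_j=0$ can be
discarded: this does not decrease the left side of (\ref{laplace}) and leaves the
right side unchanged.

Suppose first that all $\lambda_j\ge s_*$. The coordinates of $X$ are
$X_j=\sqrt{\lambda_j}\langle w_j,\epsilon\rangle$ with orthonormal vectors
$w_1,\dots,w_d\in\R^n$. Let $\nu$ be any probability measure on the cube, with
covariance matrix $C$, and put $c_j=\langle Cw_j,w_j\rangle$. Then
$\E_\nu(X_j-x_j)^2\ge\lambda_jc_j$. As $J_+$ is convex and nonnegative,
$$\tr J_+(C)\ge\sum_j\langle J_+(C)w_j,w_j\rangle\ge\sum_jJ_+(c_j).$$
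By (\ref{entropy}) and (\ref{J}),
$$D(\nu)+\tfrac12\E_\nu|X-x|^2\ge\sum_j\Big(J(c_j)+\frac{\lambda_jc_j}2\Big)
\ge-\sum_j\log b(\lambda_j).$$
Now (\ref{gibbs}) gives (\ref{laplace}).

In general put $\lambda_j'=\max\{\lambda_j,s_*\}$, and define
$\alpha_j,\beta_j\ge0$ by
$$\alpha_j^2=1+\beta_j^2=\frac{1+\lambda_j'}{1+\lambda_j}.$$
Take new independent random walks $S^{(j)}$. The vector with coordinates
$\alpha_jX_j+\beta_jS_k^{(j)}/\sqrt k$ is a Rademacher sum. Its covariance is
diagonal, with entries $\alpha_j^2\lambda_j+\beta_j^2=\lambda_j'$. Apply the case
already proved to this sum and the point $(\alpha_jx_j)_j$, and let $k\to\infty$.
The central limit theorem and the identity
$$\E\,e^{-(\alpha_jy+\beta_jN)^2/2}=\alpha_j^{-1}e^{-y^2/2}$$
give $\E\,e^{-|X-x|^2/2}\le\prod_j\alpha_jb(\lambda_j')$. If $\lambda_j\ge s_*$, the
$j$th factor is $b(\lambda_j)$. If $\lambda_j<s_*$, it is
$\alpha_jg(s_*)=g(\lambda_j)$. This proves (\ref{laplace}).

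Finally, $\E\exp(-\lambda S_k^2/(2k))$ equals $b(\lambda)$ for $k=2$ and tends to
$g(\lambda)$ as $k\to\infty$. So the bound is approached by (\ref{unif}) with
$n_j=2$ when $\lambda_j\ge s_*$ and $n_j\to\infty$ otherwise. \qed

\subsection*{Proof of Theorem \ref{ball} and Corollary \ref{cor}}

The upper bound follows from Markov's inequality and Theorem \ref{main}, applied
to $\sqrt s\,X$ and $\sqrt s\,x$.

For the lower bound we may assume that all $\lambda_j>0$. If $u=0$, then
$K=d\log2$ and we take all $n_j=2$. Let $u>0$. Put $c(t)=1/(1+t)$ for $t<s_*$ and
$c(t)=2/(1+e^t)$ for $t>s_*$, and allow $c(s_*)$ to be any number in
$[\rho_1,\rho_2]$. Then $c(t)/2$ is a supergradient of the concave function
$-\log m$ at $t$, so
$$I(c(t))=-\log m(t)-tc(t)/2.$$
As $s$ runs through $(0,\infty)$, the expression
$\sum_j\lambda_jc(s\lambda_j)+2/s$ decreases from $\infty$ to $0$, and our
convention fills in its jumps. Choose $s$ and $c(s_*)$ so that it equals $u$. Write
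$$t_j=s\lambda_j,\qquad c_j=c(t_j),\qquad\Lambda=\sum_j\log m(t_j),\qquad
y=\sum_j\frac{t_jc_j}2=\frac{su}2-1 .$$
By the definition of $K$,
\begin{equation}\label{K1}
\sum_jI(c_j)=-\Lambda-y\le K+1.
\end{equation}

Let $W$ have independent coordinates, distributed as $\sqrt{\lambda_j}\,N$ if
$t_j<s_*$ and as $\sqrt{\lambda_j/2}\,S_2$ if $t_j>s_*$. If $t_j=s_*$, either type
is allowed. Put $Y_j=sW_j^2/2$ and $Y=\sum_jY_j$, so that $\E\,e^{-Y}=e^\Lambda$.
Under the probability measure $d\tilde\P=e^{-Y-\Lambda}d\P$ the $Y_j$ are still
independent. Their means and variances for the two types are
$$\frac{t_j}{2(1+t_j)},\quad\frac{t_j^2}{2(1+t_j)^2}\qquad\text{and}\qquad
\frac{t_j}{1+e^{t_j}},\quad\frac{t_j^2}{2+2\cosh t_j},$$
and all four numbers are at most $1/2$.

If $t_j\ne s_*$, the mean of $Y_j$ is $t_jc_j/2$. If $t_j=s_*$, this number lies
between the two possible means. Changing the types of the latter coordinates one
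at a time, we can therefore arrange that
$$y-1\le\tilde\E Y\le y.$$
If $t_j<s_*$, the variance of $Y_j$ is $(1-c_j)^2/2\le2I(c_j)$. If $t_j\ge s_*$,
then $I(c_j)\ge I(1/3)>1/6$, so the variance is at most $3I(c_j)$. By (\ref{K1}),
the variance of $Y$ under $\tilde\P$ is at most $3(K+1)$.

Feige's inequality \cite{F} states that a sum of independent nonnegative random
variables, each with mean at most $1$, is smaller than its mean plus $1$ with
probability at least $1/13$. Together with Chebyshev's inequality it gives
$$\tilde\P\big\{y-1-9\sqrt{K+1}<Y<y+1\big\}\ge\frac1{13}-\frac1{27}>\frac1{27}.$$
Using (\ref{K1}) again, and $2+\log27<6$, we get
$$\P\{|W|^2<u\}=\P\{Y<y+1\}\ge\tfrac1{27}\,e^{\Lambda+y-1-9\sqrt{K+1}}
>e^{-K-15\sqrt{K+1}}.$$
The vector $W$ is a limit in distribution of uniform sums with covariance $\Gamma$.
Since the ball is open and the last inequality is strict, one of these sums
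satisfies the same bound. This proves Theorem \ref{ball}.

As $\log m$ is convex and vanishes at $0$, we have
$\log m(s\lambda_j)\le(\lambda_j/\|\Gamma\|)\log m(s\|\Gamma\|)$. For
$u=a^2\tr\Gamma$ this gives $K\ge I(a^2)\tr\Gamma/\|\Gamma\|$, and (\ref{stable})
follows. An affine subspace of codimension $d$ has the form $\{z:Vz=x\}$, where $V$
is a $d\times n$ matrix with $VV^T=I_d$, and its distance from $\epsilon$ is
$|V\epsilon-x|$. So the statement about the cube is exactly the case
$\Gamma=I_d$. In that case $K=dI(a^2)$, and the lower bound of Theorem \ref{ball}
with $d\to\infty$ shows that the exponent is optimal. \qed

\begin{rem}
Theorem \ref{main} in turn strengthens (\ref{entropy}): every probability measure
$\nu$ on the cube with covariance matrix $C$ satisfies
$$D(\nu)\ge\tr I(C).$$
Indeed, (\ref{gibbs}) and (\ref{laplace}), applied to $X=A^{1/2}\epsilon$ and
$x=\E_\nu X$, give $D(\nu)\ge-\log\det m(A)-\frac12\tr(AC)$ for every positive
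semidefinite $A$. It remains to optimize over the $A$ that are diagonal in an
eigenbasis of $C$.
\end{rem}

\section{Proof of the Lemmas}

\noindent\textbf{Proof of Lemma \ref{lem1}}:
Write $s=s_*$, so that $2.3<s<2.32$ and $b(s)=g(s)$. Let $h$ be the expectation to
be estimated.

\emph{The case $q\ge3$.} For $|y|\le\pi/2$ we have $\cos y\le\exp(-y^2/2-y^4/12)$.
Hence for all real $y$
$$|\cos y|^q\le e^{-qy^2/2-qy^4/12}+\sum_{k\in\mathbb Z\setminus\{0\}}e^{-q(y-k\pi)^2/2}.$$
Put $\tau=s/(1+s)$. Integrating against the normal law with variance $s/q$, we
obtain
$$\frac h{g(s)}\le\E\exp\Big(-\frac{\tau^2N^4}{12q}\Big)
+2\sum_{k\ge1}\exp\Big(-\frac{q\pi^2k^2}{2(1+s)}\Big).$$
Here $0.48<\tau^2<0.49$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $\E N^4=3$,
$\E N^8=105$, the first term is at most
$$1-\frac{\tau^2}{4q}+\frac{105\,\tau^4}{288\,q^2}
\le1-\frac{0.12}q+\frac{0.09}{q^2}\le1-\frac{0.09}q.$$
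Also $\pi^2/(2(1+s))>1.48$, and $qe^{-1.48q}$ decreases for $q\ge3$. So the second
term is at most
$$2.1\,e^{-1.48q}\le\frac{6.3\,e^{-4.44}}q<\frac{0.08}q.$$
Thus $h\le g(s)=b(s)$.

\emph{The case $2\le q\le3$.} Write $q=2+\theta$ and expand
$$|\cos y|^q=\gamma_0+2\sum_{k\ge1}\gamma_k\cos2ky,\qquad
\gamma_k=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^qy\,\cos2ky\,dy.$$
Then $h=\gamma_0+2\sum_{k\ge1}\gamma_ke^{-2k^2s/q}$. Integrating the derivative of
$\cos^{q+1}y\,\sin((2k+1)y)$ over $[-\pi/2,\pi/2]$ gives
$$\gamma_{k+1}=\frac{q-2k}{q+2k+2}\,\gamma_k.$$
So $\gamma_2\ge0$, and from $k=2$ on the coefficients alternate in sign and do not
increase in modulus. Therefore
\begin{equation}\label{three}
h\le\gamma_0+2\gamma_1e^{-2s/q}+2\gamma_2e^{-8s/q}.
\end{equation}
As a function of $q$, the coefficient $\gamma_0$ is convex. It equals $1/2$ at $q=2$
and $4/(3\pi)<0.425$ at $q=3$. Consequently
$$\gamma_0\le\tfrac12-0.075\,\theta,\qquad
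2\gamma_1\le(1-0.15\,\theta)\big(\tfrac12+\tfrac\theta8\big)\le\tfrac12+0.05\,\theta,
\qquad2\gamma_2\le0.1\,\theta.$$
With $z=2s/q$, the derivative of $e^{-2s/q}$ with respect to $q$ is
$z^2e^{-z}/(2s)\le2e^{-2}/s<0.118$. Since $e^{-s}<0.101$,
$$2\gamma_1e^{-2s/q}\le\big(\tfrac12+0.05\,\theta\big)\big(e^{-s}+0.118\,\theta\big)
\le\tfrac12e^{-s}+0.07\,\theta.$$
Finally $e^{-8s/q}<e^{-6}<0.003$. Inserting these bounds in (\ref{three}) gives
$$h\le b(s)+(-0.075+0.07+0.0003)\,\theta\le b(s).$$
This proves the lemma. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem2}}:
To avoid the zeros of the cosine, we first run the recursion (\ref{rec}) from
$$f_0(y)=\big((r_0+\cos2y)/2\big)^{1/2},\qquad r_0>1.$$
This function decreases to $|\cos y|$ as $r_0\downarrow1$. For $t_{l-1}<t\le t_l$
put $p=p(t)=p_l$ and
$$U(t,y)=p_l\log\E\,f_{l-1}\big(y+\sqrt{p_l(t-t_{l-1})}\,N\big)^{1/p_l},$$
and let $U(0,y)=\log f_0(y)$. Then $U(t_l,y)=\log f_l(y)$. The function $U$ is
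continuous, smooth on each closed strip $t_{l-1}\le t\le t_l$, and even and
$\pi$-periodic in $y$. On each strip $e^{U/p}$ solves a heat equation. With
$w=-U_y$ this gives
\begin{equation}\label{burgers}
U_t=\frac p2\,U_{yy}+\frac12\,U_y^2,\qquad w_t-\frac p2\,w_{yy}+ww_y=0.
\end{equation}
By symmetry, $w$ vanishes at $y=0$ and at $y=\pi/2$.

Let $r(t)$ be the continuous solution of
\begin{equation}\label{ode}
r'=2+2p\,(r-2),\qquad r(0)=r_0.
\end{equation}
It is increasing, because $p\le1/2$. We compare $w$ on $0\le y\le\pi/2$ with
$$\omega(t,y)=\frac{\sin2y}R,\qquad R=r(t)+\cos2y.$$
The two functions agree for $t=0$, for $y=0$ and for $y=\pi/2$. We have
$$\omega_t=-\frac{r'\omega}R,\qquad\omega_y=\frac{2(r\cos2y+1)}{R^2},\qquad
\omega_{yy}=\frac{4\omega\,(r\cos2y+2-r^2)}{R^2}.$$
Substituting (\ref{ode}), we find
$$\omega_t-\frac p2\,\omega_{yy}+\omega\omega_y
=-\frac{2(1-2p)(r-1)(1-\cos2y)\,\omega}{R^2}\le0.$$
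Hence $\zeta=w-\omega$ satisfies
$$\zeta_t-\frac p2\,\zeta_{yy}+w\zeta_y+\omega_y\zeta\ge0,$$
and the coefficients are bounded. The parabolic maximum principle, applied on one
strip after another, gives $\zeta\ge0$ for $0\le y\le\pi/2$. As $\zeta(t,0)=0$, it
follows that
$$w_y(t,0)\ge\omega_y(t,0)=\frac2{1+r(t)}.$$
By (\ref{burgers}), $U_t(t,0)=-\frac p2w_y(t,0)\le-p/(1+r)$, so that
$$\log f_k(0)\le U(s_*,0)-\int_{s_*}^{t_k}\frac{p(t)}{1+r(t)}\,dt.$$
Now let $r_0\downarrow1$. Since $p=p_1$ on $(0,s_*]$, dominated convergence and Lemma
\ref{lem1} with $q=1/p_1$ show that, for the original recursion,
\begin{equation}\label{almost}
\log f_k(0)\le p_1\log b(s_*)-\int_{s_*}^{t_k}\frac{p(t)}{1+r(t)}\,dt,
\end{equation}
where $r$ now solves (\ref{ode}) with $r(0)=1$.

We claim that $r(t)\le e^t$ for $s_*\le t\le t_k$. With $\alpha=2p_1\in(0,1]$,
$$r(s_*)=1+(2-\alpha)\int_0^{s_*}e^{\alpha t}\,dt.$$
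The derivative of the right side with respect to $\alpha$ is
$$\int_0^{s_*}\big((2-\alpha)t-1\big)e^{\alpha t}\,dt
\ge\int_0^{s_*}(t-1)e^{\alpha t}\,dt\ge e^\alpha\int_0^{s_*}(t-1)\,dt>0,$$
because $s_*>2$. So $r(s_*)$ is at most its value for $\alpha=1$, which is $e^{s_*}$.
For $t\ge s_*$,
$$(e^t-r)'=2p\,(e^t-r)+(1-2p)(e^t-2)\ge2p\,(e^t-r),$$
and the claim follows. Since $(\log b)'(t)=-1/(1+e^t)$, we conclude from
(\ref{almost}) that
$$\log f_k(0)\le\int_0^{t_k}p(t)\,(\log b)'(t)\,dt
=\sum_{l=1}^kp_l\log\frac{b(t_l)}{b(t_{l-1})},$$
as required. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem3}}:
Let $L$ be the range of $\Pi$, put $p=\Pi_{nn}$, and let $w=\Pi e_n/\sqrt p$, a unit
vector in $L$. The subspace $L'=L\cap w^\perp$ is also equal to $L\cap e_n^\perp$.
Let $c_1\le\dots\le c_k<1$ be the eigenvalues of $C$ on $L$, and let
$c_1'\le\dots\le c_{k-1}'$ be those of its compression to $L'$. By Cauchy's
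interlacing theorem and Cramer's rule,
$$c_j\le c_j'\le c_{j+1},\qquad
\kappa:=\frac{c_1\cdots c_k}{c_1'\cdots c_{k-1}'}=\frac1{\langle C^{-1}w,w\rangle}.$$
In particular $0<\kappa\le\langle Cw,w\rangle<1$.

The function $c\,\sigma(c)$ is continuous and increasing on $(0,1)$. This is clear
for $c\ge\rho_1$, and for $c<\rho_1$ its derivative is
$\sigma(c)-2/(2-c)\ge s_*-2>0$. Since $cJ'(c)=-c\,\sigma(c)/2$, the function $J$ is
concave in the variable $\log c$. We can thus use the argument behind Szeg\H{o}'s
inequality for alternating sums \cite{S}. Put $\kappa_1=c_1$ and
$\kappa_{j+1}=\kappa_jc_{j+1}/c_j'$, so that $\kappa_k=\kappa$. By induction
$\kappa_j\le c_j$, and hence $\kappa_j\le c_j'$ for $j<k$. Concavity gives
$$J(c_{j+1})-J(c_j')\le J(\kappa_{j+1})-J(\kappa_j).$$
Summing over $j$, we get
$$\tr J_+(C)=\sum_{j=1}^kJ(c_j)\le\sum_{j=1}^{k-1}J(c_j')+J(\kappa).$$
The matrix $C'$ is the compression of $C$ to $e_n^\perp$, which contains $L'$. By the
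min-max principle, its $j$th smallest eigenvalue is at most $c_j'$. As $J_+$ is
nonnegative and nonincreasing, $\sum_jJ(c_j')\le\tr J_+(C')$. With (\ref{Jphi}) this
yields
$$\tr J_+(C)\le\tr J_+(C')+\varphi(1-\kappa).$$

It remains to prove that $(1-\kappa)^2\le1-\delta$, that is,
$\delta\le\kappa(2-\kappa)$. Put $\beta=2-\kappa$ and
$$B=\beta^2C^{-1}-2\beta I_n+C=(\beta I_n-C)^2C^{-1}.$$
This matrix is positive semidefinite and commutes with $\Pi$, so
$B_{nn}\ge p\langle Bw,w\rangle$. Using $C_{nn}\le1$, $\langle Cw,w\rangle\ge\kappa$
and $p>1/2$, we obtain
$$\frac{\beta^2}\delta-2\beta+1\ge B_{nn}
\ge p\Big(\frac{\beta^2}\kappa-2\beta+\kappa\Big)
=\frac{4p(1-\kappa)^2}\kappa\ge\frac{2(1-\kappa)^2}\kappa.$$
Therefore
$$\frac{\beta^2}\delta\ge3-2\kappa+\frac{2(1-\kappa)^2}\kappa=\frac\beta\kappa,$$
and so $\delta\le\beta\kappa=\kappa(2-\kappa)$. \qed

\begin{thebibliography}{99}

\bibitem{B} K. Ball, Volumes of sections of cubes and related problems, in
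\emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376,
Springer, 1989, 251--260.

\bibitem{DK} V. Dvo\v{r}\'ak and O. Klein, Probability mass of Rademacher sums
beyond one standard deviation, \emph{SIAM J. Discrete Math.} 36 (2022);
arXiv:2104.10005.

\bibitem{EE} M. L. Eaton and B. Efron, Hotelling's $T^2$ test under symmetry
conditions, \emph{J. Amer. Statist. Assoc.} 65 (1970), 702--711.

\bibitem{F} U. Feige, On sums of independent random variables with unbounded
variance and estimating the average degree in a graph, \emph{SIAM J. Comput.} 35
(2006), 964--984.

\bibitem{H} U. Haagerup, The best constants in the Khintchine inequality,
\emph{Studia Math.} 70 (1981), 231--283.

\bibitem{HZ} H. Hendriks and M. C. A. van Zuijlen, Sharp upper bounds for the
deviations from the mean of the sum of independent Rademacher random variables,
arXiv:1210.1059.

\bibitem{HP} L. Hollom and J. Portier, Tight anti-concentration of Rademacher sums,
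\emph{Random Structures Algorithms} 67 (2025).

\bibitem{KK} N. Keller and O. Klein, Proof of Tomaszewski's conjecture on randomly
signed sums, \emph{Adv. Math.} 407 (2022); arXiv:2006.16834.

\bibitem{LMOT} R. Lata{\l}a, P. Mankiewicz, K. Oleszkiewicz and
N. Tomczak-Jaegermann, Banach--Mazur distances and projections on random
subgaussian polytopes, \emph{Discrete Comput. Geom.} 38 (2007), 29--50.

\bibitem{LPP} G. Livshyts, G. Paouris and P. Pivovarov, On sharp bounds for marginal
densities of product measures, \emph{Israel J. Math.} 216 (2016), 877--889.

\bibitem{O} A. M. Odlyzko, On subspaces spanned by random selections of $\pm1$
vectors, \emph{J. Combin. Theory Ser. A} 47 (1988), 124--133.

\bibitem{P94} I. Pinelis, Extremal probabilistic problems and Hotelling's $T^2$ test
under a symmetry condition, \emph{Ann. Statist.} 22 (1994), 357--368.

\bibitem{P15} I. Pinelis, On the supremum of the tails of normalized sums of
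independent Rademacher random variables, \emph{Statist. Probab. Lett.} 99 (2015),
131--134.

\bibitem{RV} M. Rudelson and R. Vershynin, Hanson--Wright inequality and
sub-gaussian concentration, \emph{Electron. Commun. Probab.} 18 (2013), no. 82.

\bibitem{Sz} S. J. Szarek, On the best constants in the Khinchin inequality,
\emph{Studia Math.} 58 (1976), 197--208.

\bibitem{S} G. Szeg\H{o}, \"Uber eine Verallgemeinerung des Dirichletschen
Integrals, \emph{Math. Z.} 52 (1950), 676--685.

\bibitem{TT} C. Tang and T. Tkocz, Szarek and Ball made simple, arXiv:2610.28384.

\bibitem{TV} T. Tao and V. Vu, On random $\pm1$ matrices: singularity and
determinant, \emph{Random Structures Algorithms} 28 (2006), 1--23.

\bibitem{Z} M. C. A. van Zuijlen, On a conjecture concerning the sum of independent
Rademacher random variables, arXiv:1112.4988.

\end{thebibliography}

\end{document}
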